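\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Jo}{\mathcal{J}_0}

\begin{document}

\title[How Often Can Two Yogurts Trade Places?]{How Often Can Two Yogurts Trade Places? Worst-Case Oscillation of Inverse Demand in the Pure Characteristics Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a fixed distribution of tastes, two-sided matching turns demand inversion in the pure characteristics model into a convex program. We show that this tractability does not extend to estimating the distribution, even with two random coefficients and one unknown scale. For normal tastes, uniform tastes and a broad class of other densities, we construct a market with $2n+7$ brands in which the recovered mean utilities of two brands reverse their order at least $2^n$ times as the scale moves from $1/2$ to $2$. In the same market, a just-identified system of moment conditions has at least $2^{n-1}$ solutions. For tastes uniform on a square we also prove an exponential upper bound, so the worst case with $J$ brands is $2^{\Theta(J)}$. With many markets, and tastes that are standard normal or uniform on a square, it is NP-hard to decide whether the moment conditions have a solution. The lower bounds also hold in the random coefficient logit model. The examples use exponentially small shares and characteristics of very different magnitudes.

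\smallskip\noindent\emph{Keywords:} demand inversion, pure characteristics model, random coefficients, optimal transport, GMM, computational complexity

\smallskip\noindent\emph{JEL Classification:} C51, C61, C63
\end{abstract}

\maketitle

\section{Introduction}

Discrete-choice models are usually estimated from market shares in two nested loops. The inner loop fixes the distribution of tastes and recovers the mean utilities that reproduce the shares. The outer loop varies the distribution until these utilities satisfy a set of moment conditions. \citet{BGHOS}, hereafter BGHOS, showed that the inner loop is a stable matching problem between consumers and yogurts. For the pure characteristics model of \citet{BP}, whose demand map is hard to handle directly, this makes the inner loop a convex program. The outer loop is left to a general-purpose routine: in their simulations with one unknown scale parameter, BGHOS use golden-section search.

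We ask whether the matching structure also makes the outer loop tractable. Consider a consumer with tastes $\nu=(\nu_1,\nu_2)$ who obtains from brand $j\in\Jo=\{0,1,\dots,J\}$ the utility
\begin{equation}\label{eq:U}
U_j=\delta_j+\nu_1x_{j1}+\theta\,\nu_2x_{j2}+\tau\zeta_j .
\end{equation}
The characteristics $x_j\in\R^2$ and the distribution of $\nu$ are known, and the $\zeta_j$ are logit errors. The case $\tau=0$ is the pure characteristics model, and $\tau=1$ is the random coefficient logit model. The scale $\theta$ is the only nonlinear parameter. With the observed shares held fixed, the inner loop returns a vector $\delta(\theta)$, and the outer loop searches along the curve $\theta\mapsto\delta(\theta)$.

If $\tau=0$ and only the second characteristic is present, this curve is the ray $\theta\delta(1)$. Equation \eqref{eq:U} is therefore the smallest pure characteristics model in which the search could be difficult.

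\subsection{Contribution}
We fix the distribution of $\nu$ in advance, for instance as standard normal, and choose only the data: characteristics, shares and an instrument.

\begin{enumerate}
\item \textbf{Oscillation of inverse demand.} For every taste density satisfying a mild regularity condition (Assumption~\ref{as:P}), there is a market with $J=2n+6$ in which $\delta_J(\theta)-\delta_0(\theta)$ changes sign at least $2^n$ times on $[1/2,2]$. For a suitable instrument, the just-identified GMM equations of that market have at least $2^{n-1}$ solutions (Theorem~\ref{th:low}). When $\tau=0$ and tastes are uniform on a square, no linear function of $\delta(\theta)$ changes sign more than $C^J$ times, for an absolute constant $C$ (Theorem~\ref{th:up}). In that case the example is optimal up to the base of the exponential.

\item \textbf{Hardness of estimating one parameter.} When many markets are observed, it is NP-hard to decide whether any value of $\theta$ solves the moment conditions (Theorem~\ref{th:np}). This holds for both values of $\tau$ and for each such density whose rectangle probabilities are efficiently computable. Unless $\mathrm P=\mathrm{NP}$, the convex program for the inner loop cannot be extended to a polynomial-time method for the whole GMM problem.
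\end{enumerate}

These are worst-case statements. The shares in the examples are as small as $2^{-O(J^2)}$, and the characteristics have $O(J^3)$ binary digits. The oscillations are thus minute compared with the largest utilities in the market. For bounded tastes this cannot be avoided, because $\delta(\theta)$ is then Lipschitz (Lemma~\ref{le:inv}). Grid search reaches accuracy $\epsilon$ at a cost proportional to $1/\epsilon$, and Theorem~\ref{th:np} says that this cost cannot be made polynomial in the number of digits unless $\mathrm P=\mathrm{NP}$.

\subsection{Related literature}

\textbf{Demand estimation literature.} The nested approach is due to \citet{B94} and \citet{BLP}. The convex formulation of the inner loop comes from \citet{GS} and \citet{CGS}, and its geometric form from \citet{AHA}. For the outer loop, \citet{KM} report that different optimizers and starting values give different estimates. \citet{DFS} show that loose inner tolerances can cause such failures, and \citet{CG} find multiple optima to be rare under careful implementation. \citet{FZ} give rank conditions under which local methods converge globally. It is also well known that finitely many instruments can lose identifying information contained in a conditional moment restriction \citep{DL}; see \citet{JX} for conditional-moment estimation of demand. We know of no earlier exponential lower bound on the number of solutions in these models, and of no hardness result with a single nonlinear parameter.

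\textbf{Parametric optimization literature.} Solutions of convex programs can follow exponentially long paths as one parameter varies. Examples include the network flows of \citet{Z} and the Lasso paths of \citet{MY}, and \citet{DS} encode NP-hard problems in paths of Zadeh's type. Those constructions are free to design a network or a data matrix. Here one side of the matching market is a prescribed density in the plane.

Two ingredients of our construction are borrowed. \citet{CGSa} reweight the coordinates of a transport cost, as $\theta$ does in \eqref{eq:U}, and show that widely separated weights lead to successive quantile problems. We use a similar separation of scales, across brands. The use of repeated folding to produce exponentially many oscillations is familiar from the study of deep networks \citep{T}. The new step is to show that two brands with fixed market shares can perform a fold, and that such folds can be composed.

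\subsection{Organization}
Section~\ref{s:frame} sets up the model and the moment conditions. Section~\ref{s:main} states the three theorems, and Section~\ref{s:con} describes the construction behind the lower bounds. Section~\ref{s:end} lists open questions. All proofs are in the appendix.

\section{The framework}\label{s:frame}

\subsection{Basic assumptions}
A \emph{market} consists of distinct vectors $x_0,\dots,x_J\in\R^2$ and positive shares $s_0,\dots,s_J$ that sum to one. We fix $\tau\in\{0,1\}$, normalize $\delta_0=0$, and let $\theta$ range over $I=[1/2,2]$. The $\zeta_j$ are i.i.d.\ standard Gumbel variables, independent of $\nu$. The distribution of $\nu$ is denoted by $P$.

\begin{assumption}[Regular tastes]\label{as:P}
$P$ has mean zero and a bounded density $f$. The density is positive on an open convex set $\Omega$, vanishes outside $\Omega$, and is Lipschitz in a neighborhood of the origin.
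\end{assumption}

Since the mean is zero, $0\in\Omega$ and $f(0)>0$. The next assumption is needed only for statements about running time.

\begin{assumption}[Computable tastes]\label{as:C}
The probability under $P$ of a product of two intervals, with rational or infinite endpoints, can be computed to $b$ binary digits in time polynomial in $b$ and the length of the endpoints.
\end{assumption}

Let $\sigma_j(\delta,\theta)$ be the probability that brand $j$ maximizes \eqref{eq:U}. Ties have probability zero. The first part of the following lemma is standard. It shows that our results are not caused by non-invertibility of demand.

\begin{lemma}\label{le:inv}
Under Assumption~\ref{as:P}, the equation $\sigma(\delta,\theta)=s$ has a unique solution $\delta(\theta)$, which is continuous on $I$. If also $|\nu_2|\le1$ almost surely, then
\[
\|\delta(\theta)-\delta(\theta')\|_\infty\le 2J\max_j|x_{j2}|\;|\theta-\theta'| .
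\]
\end{lemma}

\subsection{Moment conditions}
Write $\xi_j=\delta_j(\theta)-\beta_0-x_j\cdot\beta$ for unobserved quality. Given a scalar instrument $z_j$, the four parameters $(\beta_0,\beta,\theta)$ are estimated from the four equations
\begin{equation}\label{eq:gmm}
\sum_j\xi_j=0,\qquad \sum_jx_j\xi_j=0,\qquad \sum_jz_j\xi_j=0 .
\end{equation}
With several markets, the sums run over all brands in all markets.

\begin{definition}[Balanced instrument]
An instrument is \emph{balanced} if $\sum_{j\in\Jo}z_j=0$ and $\sum_{j\in\Jo}z_jx_j=0$ in every market.
\end{definition}

The first three equations in \eqref{eq:gmm} are least-squares normal equations and can be solved at every $\theta$. For a balanced instrument, the last one reads
\begin{equation}\label{eq:g}
g(\theta):=\sum_jz_j\delta_j(\theta)=0 .
\end{equation}
So the zeros of $g$ are exactly the values of $\theta$ at which the concentrated GMM criterion vanishes, for any positive definite weighting matrix.\footnote{One may prefer to leave an outside good out of \eqref{eq:gmm}. All the instruments that we construct vanish on brand $1$, which can be given that role. Subtracting $x_1$ from every $x_j$ and $\delta_1$ from every $\delta_j$ leaves $g$ unchanged.}

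\subsection{Examples}

\begin{example}[Normal and uniform tastes]
The standard normal distribution on $\R^2$ and the uniform distribution on $[-1,1]^2$ satisfy both assumptions.
\end{example}

\begin{example}[Spatial voting]\label{ex:vote}
In the application of BGHOS, $\tau=0$ and tastes are bivariate normal with unit variances and unknown correlation $\rho$. Rotating the axes by $45$ degrees and dividing utilities by $\sqrt{1+\rho}$ gives \eqref{eq:U} with standard normal $\nu$ and $\theta=\sqrt{(1-\rho)/(1+\rho)}$. This does not affect the signs of mean utilities. The interval $I$ corresponds to $|\rho|\le3/5$.
\end{example}

\section{Limits to the tractability of the outer loop}\label{s:main}

\subsection{The oscillation theorem}

\begin{theorem}[Oscillation]\label{th:low}
Let Assumption~\ref{as:P} hold, let $\tau\in\{0,1\}$ and $n\ge2$, and put $\theta_i=\exp(i2^{-n}-1/2)\in I$. There is a market with $J=2n+6$ such that:
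\begin{enumerate}
\item[(i)] $(-1)^i\,\delta_J(\theta_i)>0$ for $i=0,1,\dots,2^n$;
\item[(ii)] for a balanced instrument supported on five brands, $(-1)^i g(\theta_{2i})>0$ for $i=0,1,\dots,2^{n-1}$.
\end{enumerate}
The shares and characteristics are rational numbers with $O(n^2)$ and $O(n^3)$ binary digits, respectively.
\end{theorem}

By part (i), whether brand $J$ has a higher mean utility than brand $0$ can depend on the $n$-th binary digit of $\log\theta$. By part (ii) and continuity, the zero set of $g$ has at least $2^{n-1}$ connected components, each consisting of global minimizers of the concentrated GMM criterion. Example~\ref{ex:vote} gives the same conclusions for a correlation parameter.

\begin{remark}
For $\tau=0$, the linear program of BGHOS with $N$ independent draws minimizes the sample version of the convex function $F$ in Appendix~\ref{a:inv}. Since $F$ has a unique minimizer, the sample minimizers converge to it almost surely at each $\theta_i$. With probability one, the linear program therefore reproduces all the signs in Theorem~\ref{th:low} once $N$ is large enough.
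\end{remark}

For uniform tastes, exponential growth is the correct order.

\begin{theorem}[Upper bound]\label{th:up}
Let $\tau=0$ and let $P$ be uniform on $[-1,1]^2$. There is an absolute constant $C$ such that, for every market with $J\ge1$ and every $z\in\R^{\Jo}$, the set $\{\theta\in I:\sum_jz_j\delta_j(\theta)=0\}$ has at most $C^J$ connected components.
\end{theorem}

\subsection{The hardness theorem}
An equation with many solutions can still be easy to solve. With several markets, however, we can also control where the solutions lie.

\begin{theorem}[Hardness]\label{th:np}
Fix $\tau\in\{0,1\}$ and a distribution $P$ satisfying Assumptions~\ref{as:P} and~\ref{as:C}. Given a list of markets and a balanced instrument, all rational and written in binary, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(i)] $g(\theta)=0$ for some $\theta\in I$;
\item[(ii)] $g(\theta)\le-1$ for all $\theta\in I$.
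\end{enumerate}
\end{theorem}

The reduction is deterministic. It maps a Boolean formula with $n$ variables and $m$ clauses to $m+1$ markets, each with $J\le2n+8$. The minimum of $g^2$ is zero in one case and at least one in the other, so it is also NP-hard to approximate this minimum within any multiplicative factor.

\section{Markets that fold}\label{s:con}

The construction has three parts. We first show that a market can imitate a sequence of straight cuts of a rectangle. We then fold the rectangle's aspect ratio with two cuts. Finally we compose the folds. Throughout, $|K|$ denotes the area of $K\subset\R^2$.

\subsection{Cutting plans}

\begin{definition}[Cutting plan]
A \emph{cutting plan} of length $J\ge5$ consists of nonzero rational vectors $d_1,\dots,d_J\in\R^2$, with $d_1=-d_2=(1,0)$ and $d_3=-d_4=(0,1)$, and rational numbers $1=a_4>a_5>\dots>a_J>0$. For each $\theta\in I$ it generates the sets
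\[
K_0=\R^2,\qquad K_j=K_{j-1}\cap\{v:d_j\cdot v\le c_j\}.
\]
Here $c_1=c_2=1$ and $c_3=c_4=\theta$, so that $K_4=[-1,1]\times[-\theta,\theta]$. For $j\ge5$, the \emph{offset} $c_j=c_j(\theta)$ is the unique number for which $|K_j|=a_j|K_4|$.
\end{definition}

The directions and area fractions do not depend on $\theta$. They play the roles of characteristics and shares, while the offsets play the role of mean utilities.

\begin{proposition}\label{pr:real}
Let Assumption~\ref{as:P} hold and let $\tau\in\{0,1\}$. For every cutting plan and every rational $\kappa\in(0,1)$, there are positive rationals $h,\lambda_1,\dots,\lambda_J$ and a market with rational shares, $x_0=0$ and $x_j=\lambda_jd_j/h$, such that
\[
\bigl|\delta_j(\theta)/\lambda_j+c_j(\theta)\bigr|\le\kappa\qquad\text{for all }j\ge5\text{ and all }\theta\in I .
\]
Under Assumption~\ref{as:C}, these data can be computed in polynomial time.
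\end{proposition}

The idea is to take $\lambda_1\gg\lambda_2\gg\dots\gg\lambda_J\gg1$. Nearly every consumer then behaves as if she inspected the brands in order and bought the first one that she prefers to brand $0$. Each brand thus removes a half-plane of the remaining consumers, and its share determines where the cut falls. The first four brands remove everyone outside a small square of tastes, on which the density is almost constant. This is why the form of $P$ does not matter.

\subsection{A fold with two cuts}
For $y\in\R$, let $R(y)=[-e^y,e^y]\times[-e^{-y},e^{-y}]$, a rectangle of area $4$. We say that a set $B$ has \emph{shape $y$ with error $\eta$} if it is compact, convex and symmetric about the origin, has area $4$, and satisfies
\[
e^{-\eta}R(y)\subset B\subset e^{\eta}R(y).
\]

Cut from $R(y)$ a thin central strip of slope one and of prescribed area. The length of the strip is set by the shorter side of the rectangle, so it is nearly proportional to $e^{-|y|}$. Its width is then nearly proportional to $e^{|y|}$. In suitable coordinates the strip is again almost a rectangle, and $y$ has been replaced by $|y|$.

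\begin{lemma}[Fold]\label{le:fold}
Let $B$ have shape $y$ with error $\eta$, where $|y|+\eta\le1$, and let $0<\omega\le1/20$. Choose $t>0$ so that $B\cap\{|v_1-v_2|\le\omega t\}$ has area $4\omega$. Then the image of this set under
\[
T_\omega(v)=\Bigl(\frac{v_1-v_2}{\omega},\ \frac{v_1+v_2}{2}\Bigr)
\]
has shape $|y|$ with error $\eta+18\omega$. Moreover, $\bigl|\log t-|y|\bigr|\le\eta+18\omega$.
\end{lemma}

\subsection{Programs}
The map $T_\omega$ does not depend on $y$, so the fold can be repeated with directions chosen in advance. Between folds, we can shift $y$ by rescaling the axes and change its sign by exchanging them.

\begin{definition}[Program]
A \emph{program} is a list of instructions $(\phi_k,b_k)$, $k=1,\dots,L$, where $b_k$ is rational and $\phi_k(y)$ is one of $|y|$, $y$ and $-y$. Instructions with $\phi_k(y)=|y|$ are \emph{folds}, and there must be at least one. The \emph{orbit} of $\theta$ is
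\[
y_0=-\tfrac12\log\theta,\qquad y_k=\phi_k(y_{k-1})-b_k .
\]
We require $|y_k|\le3/4$ for all $k$ and all $\theta\in I$.
\end{definition}

\begin{proposition}\label{pr:prog}
Given a program and a rational $\epsilon\in(0,1)$, one can compute in polynomial time a cutting plan and an invertible rational matrix $A$ with the following properties for all $\theta\in I$.
\begin{enumerate}
\item[(i)] After the first four cuts, the plan has two consecutive cuts for each fold $k$. They have opposite directions and a common offset, which is within $\epsilon/2$ of $\sqrt\theta\,e^{y_k}$.
\item[(ii)] The set $\theta^{-1/2}AK_J$ has shape $y_L$ with error $\epsilon/8$.
\end{enumerate}
\end{proposition}

Apply Proposition~\ref{pr:real} with $\kappa=\epsilon/2$ to this plan, or to any plan that extends it. If fold $k$ is performed by cuts $j$ and $j+1$, then
\begin{equation}\label{eq:W}
W_k(\theta):=-\frac{\delta_j(\theta)-\delta_0}{2\lambda_j}-\frac{\delta_{j+1}(\theta)-\delta_0}{2\lambda_{j+1}}
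\quad\text{satisfies}\quad
\bigl|W_k(\theta)-\sqrt\theta\,e^{y_k}\bigr|\le\epsilon .
\end{equation}
The coefficients of $W_k$ form a balanced instrument, because $d_j+d_{j+1}=0$. The same is true of every linear combination of the $W_k$. Moment conditions can therefore read off the orbit of a program.

\section{Concluding remarks}\label{s:end}

The matching approach makes each inversion in the pure characteristics model a convex problem. We have shown that the solutions of these problems can still depend on one taste parameter in an exponentially complicated way. Unless $\mathrm P=\mathrm{NP}$, a polynomial-time guarantee for the outer loop must restrict the data, the instruments or the accuracy sought. Low dimension and normal tastes are not enough.

Two questions remain open. We do not know how many sign changes are possible when all shares are at least inverse polynomial in $J$. Also, the proof of Theorem~\ref{th:up} uses the fact that areas of polygons are polynomial in their offsets, and it gives no upper bound for normal tastes.

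\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{le:inv}}\label{a:inv}
The function $F(\delta,\theta)=\mathbb E\max_jU_j-\sum_js_j\delta_j$ is jointly continuous. It is convex and differentiable in $(\delta_1,\dots,\delta_J)$, with partial derivatives $\sigma_j-s_j$. Its minimizers are therefore exactly the solutions of $\sigma=s$. The random part of each $U_j$ has nonnegative mean, so
\[
F(\delta,\theta)\ge\max_j\delta_j-\sum_js_j\delta_j\ge(\min_js_j)\,\|\delta\|_\infty .
\]
Since $F(0,\theta)$ is bounded on $I$, minimizers exist and lie in a compact set that does not depend on $\theta$. Continuity will thus follow from uniqueness.

Let $\delta$ and $\delta'$ be solutions at $\theta$ and $\theta'$. Suppose that the move from $\theta$ to $\theta'$ changes the random part of each utility by at most $\eta$, almost surely. We claim that $\|\delta'-\delta\|_\infty\le2J\eta$. Taking $\theta'=\theta$ and $\eta=0$ gives uniqueness. Taking $\eta=\max_j|x_{j2}|\,|\theta-\theta'|$ gives the Lipschitz bound.

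If the claim fails, sort the $J+1$ numbers $\delta'_j-\delta_j$, one of which is zero. Two consecutive ones differ by $2\eta+\Delta$ with $\Delta>0$. Let $S$ be the set of brands above this gap. Let $\Phi=\max_{j\in S}U_j-\max_{j\notin S}U_j$ at $(\delta,\theta)$, and let $\Phi'$ be the same quantity at $(\delta',\theta')$. Then $\Phi'\ge\Phi+\Delta$ almost surely. The function $\Phi$ is continuous on the connected open set $\Omega\times\R^{J+1}$, where $(\nu,\zeta)$ has a positive density. It takes both signs there, because all shares are positive. Hence the event $-\Delta<\Phi<0$ has positive probability. The total share of $S$ is then strictly larger at $(\delta',\theta')$ than at $(\delta,\theta)$, a contradiction.\qed

\subsection{Proof of Proposition~\ref{pr:real}}
In this proof, $C$ denotes positive constants that depend only on $P$. Let $\alpha$ be the smallest of $a_J$ and the differences $a_{j-1}-a_j$, $j\ge5$. Let $D$ be the smallest integer such that $\|d_j\|_\infty\ge1/D$ and $4\|d_j\|_1\le D$ for all $j$; thus $D\ge4$. Let $h$ be the largest power of $1/2$ with
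\begin{equation}\label{eq:h}
h\le\frac{\alpha\kappa^2}{C_*\,2^JD^2},
\end{equation}
where $C_*$ is a sufficiently large integer depending only on $P$. Put
\[
M=h^{-10},\qquad\lambda_j=M^{J+1-j},\qquad x_j=\lambda_jd_j/h .
\]
The $x_j$ are nonzero, and their norms are distinct because $M>D^2$. Fix $\theta\in I$, and let $\mu$ be the distribution of $v=(\nu_1,\theta\nu_2)/h$. All the estimates below are uniform in $\theta$.

\emph{Step 1: the shares.} The probabilities $\mu(K_1),\dots,\mu(K_4)$ do not depend on $\theta$. In particular, $p:=\mu(K_4)=P([-h,h]^2)$. On $[-2h,2h]^2$ we have $f\ge f(0)/2$ and $|f-f(0)|\le Ch$. Hence $p\ge h^2/C$, and
\begin{equation}\label{eq:flat}
\bigl|\mu(E)-p\,|E|/|K_4|\bigr|\le Ch^3\qquad\text{for every Borel set }E\subset K_4 .
\end{equation}
Set $S_j^*=\mu(K_j)$ for $j\le4$ and $S_j^*=a_jp$ for $j\ge5$. Each of the first four cuts removes, among other tastes $\nu$, a square of side $h$ inside $[-2h,2h]^2$. So $S_J^*$ and all the differences $S_{j-1}^*-S_j^*$ are at least $\alpha h^2/C$.

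Let $S_0=1$, and for $j\ge1$ let $S_j$ be a multiple of $h^3$ within $h^3$ of $S_j^*$. Define $s_j=S_{j-1}-S_j$ for $j\ge1$, and $s_0=S_J$. These shares sum to one, and by \eqref{eq:h} each is at least $\alpha h^2/C$. The brands $0,j+1,\dots,J$ have total share $S_j$, and \eqref{eq:flat} gives
\begin{equation}\label{eq:ideal}
|\mu(K_j)-S_j|\le Ch^3\qquad\text{for all }j .
\end{equation}
Under Assumption~\ref{as:C}, all the data are computable in polynomial time, because $\log(1/h)$ is polynomial in the input length.

\emph{Step 2: consumers inspect the brands in order.} For $j\ge1$ define
\[
c_j'=-\delta_j(\theta)/\lambda_j,\qquad \ell_j(v)=d_j\cdot v-c_j',\qquad K_j'=\{v:\ell_1(v)\le0,\dots,\ell_j(v)\le0\},
\]
and let $K_0'=\R^2$. Then $U_j=\lambda_j\ell_j(v)+\tau\zeta_j$ and $U_0=\tau\zeta_0$.

Let $r=h^{-4}$, and let $G$ be the event that $\|v\|_\infty\le r$ and $\max_j|\zeta_j|\le r$. By Markov's inequality and \eqref{eq:h},
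\[
\Pr(G^c)\le Ch^3+C(J+1)h^4\le Ch^3<s_0 .
\]
So some consumer in $G$ chooses brand $0$. For her, $\ell_j\le2r/\lambda_j\le r$ for every $j$. It follows that, everywhere on $G$,
\[
\ell_j(v)\le r+2r\|d_j\|_1\le Dr .
\]

Put $\Delta=2Dr/M$, and consider a consumer in $G$ with $|\ell_j(v)|>\Delta$ for all $j$. Her logit errors differ by at most $2r$. If all the $\ell_j(v)$ are negative, then $\lambda_j\ell_j(v)<-2Dr$ for all $j$, and she chooses brand $0$. Otherwise, let $k$ be the first index with $\ell_k(v)>0$. Then
\[
\lambda_k\ell_k(v)>2Dr\lambda_k/M\ge Dr\lambda_k/M+2r .
\]
For $j>k$ we have $\lambda_j\ell_j(v)\le Dr\lambda_k/M$, and for $j<k$ we have $\lambda_j\ell_j(v)<0$. So she chooses brand $k$. In both cases, for every $j$, she chooses one of $0,j+1,\dots,J$ if and only if $v\in K_j'$.

The density of $v$ is at most $Ch^2$, and the set $\{\|v\|_\infty\le r,\ |\ell_j(v)|\le\Delta\}$ has area at most $4r\Delta D$. The consumers in $G$ whom we have not considered therefore have mass at most $CJh^2r\Delta D\le CJD^2h^4\le Ch^3$. Since $\delta(\theta)$ reproduces the shares,
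\begin{equation}\label{eq:actual}
|\mu(K_j')-S_j|\le Ch^3\qquad\text{for all }j .
\end{equation}

\emph{Step 3: the sets are close.} Let $e_j=\mu(K_j\triangle K_j')$. Suppose that $c_j\le c_j'$; the other case is symmetric. Then $K_j\setminus K_j'\subset K_{j-1}\setminus K_{j-1}'$. Using \eqref{eq:ideal} and \eqref{eq:actual},
\[
e_j=2\mu(K_j\setminus K_j')+\mu(K_j')-\mu(K_j)\le2e_{j-1}+Ch^3 .
\]
Since $e_0=0$, we obtain $e_j\le C2^Jh^3$ for all $j$.

\emph{Step 4: the offsets are close.} Suppose that $|c_j'-c_j|>\kappa$ for some $j\ge5$. Choose a point of $K_{j-1}$ on the line $d_j\cdot v=c_j$. Take the set $K_{j-1}\setminus K_j$ if $c_j'>c_j$, and the set $K_j$ otherwise. Shrink it toward the chosen point by the factor $\kappa/D$, and call the result $E$. By convexity $E\subset K_{j-1}$, and $|E|\ge\alpha(\kappa/D)^2|K_4|$.

The function $d_j\cdot v$ varies by at most $D$ on $K_4$. So every point of $E$ satisfies exactly one of the inequalities $d_j\cdot v\le c_j$ and $d_j\cdot v\le c_j'$. Such a point either lies outside $K_{j-1}'$ or belongs to $K_j\triangle K_j'$. With \eqref{eq:flat}, this gives
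\[
p\,\alpha\kappa^2/D^2-Ch^3\le\mu(E)\le e_{j-1}+e_j\le C2^Jh^3 .
\]
Since $p\ge h^2/C$, we get $\alpha\kappa^2/D^2\le C2^Jh$. This contradicts \eqref{eq:h} when $C_*$ is large.\qed

\subsection{Proof of Lemma~\ref{le:fold}}
Let $w=e^{-|y|}$, so that $e^{-\eta}w\ge1/e>1/3$. Write $(p,q)=T_\omega(v)$. Then $v_1=q+\omega p/2$ and $v_2=q-\omega p/2$, and $T_\omega$ multiplies areas by $1/\omega$. For $u>0$, let $B_u$ be the image of $B\cap\{|v_1-v_2|\le\omega u\}$, and let $q_\pm(u)=e^{\pm\eta}w\pm\omega u/2$.

The set $B$ contains the centered square of half-side $e^{-\eta}w$, and one of the two coordinates is at most $e^\eta w$ in absolute value throughout $B$. Hence, for $u\le6$,
\[
[-u,u]\times[-q_-(u),q_-(u)]\ \subset\ B_u\ \subset\ [-u,u]\times[-q_+(u),q_+(u)] .
\]
At $u=6$ the inner rectangle has area greater than $24(1/3-3/20)>4$. Since $|B_t|=4$, we have $t<6$, and so $\omega t/2<9\omega e^{-\eta}w$.

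Put $\eta'=\eta+18\omega$. Because $9\omega\le1/2$, we have $1-9\omega\ge e^{-18\omega}$. Therefore
\[
e^{-\eta'}w\le q_-(t)\le q_+(t)\le e^{\eta'}w .
\]
Comparing areas gives $tq_-(t)\le1\le tq_+(t)$, so $e^{-\eta'}/w\le t\le e^{\eta'}/w$. This is the stated bound on $t$. It also shows that $e^{-\eta'}R(|y|)\subset B_t\subset e^{\eta'}R(|y|)$. Finally, $B_t$ is compact, convex and symmetric, and has area $4$.\qed

\subsection{Proof of Proposition~\ref{pr:prog}}
Let $\omega=\epsilon/(160L)$ and $\eta_k=19k\omega\le\epsilon/8$. Choose positive rationals $\chi_k$, with $O(\log(1/\omega))$ digits, such that $|\log\chi_k+b_k|\le\omega$. Let $A_0$ be the identity matrix, and let
\[
A_k=\operatorname{diag}(\chi_k,1/\chi_k)\,T^{(k)}A_{k-1}.
\]
Here $T^{(k)}$ is $T_\omega$ if $\phi_k(y)=|y|$, the identity if $\phi_k(y)=y$, and the exchange of coordinates if $\phi_k(y)=-y$. Put $A=A_L$.

Start from the four initial cuts and go through the instructions in order. At a fold $k$, let $a$ be the current area fraction and $d$ the first row of $A_k$. Append a cut with direction $d$ and fraction $a(1+\omega)/2$, followed by a cut with direction $-d$ and fraction $a\omega$. At other instructions, append nothing. None of these data depends on $\theta$, and each number has $O(L\log(1/\omega))$ digits.

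Let $K^{(k)}$ be the polygon left after instruction $k$, and let $B^{(k)}=\theta^{-1/2}A_kK^{(k)}$. We show by induction that $B^{(k)}$ has shape $y_k$ with error $\eta_k$, which proves (ii). Initially $B^{(0)}=\theta^{-1/2}K_4=R(y_0)$. The exchange of coordinates maps $R(y)$ to $R(-y)$. The diagonal matrix maps $R(y)$ to $R(y+\log\chi_k)$, so it subtracts $b_k$ from the shape and adds at most $\omega$ to the error. This handles the instructions that are not folds.

At a fold, each of the two cuts removes a fraction $(1-\omega)/2$ of the symmetric set $K^{(k-1)}$. Their offsets are therefore equal. In the coordinates of $B^{(k-1)}$ they leave exactly the strip of Lemma~\ref{le:fold}, which applies because $|y_{k-1}|+\eta_{k-1}\le7/8$. The total error increases by at most $19\omega$, and this completes the induction.

The common offset at fold $k$ is $\sqrt\theta\,\chi_kt$, where $t$ is given by Lemma~\ref{le:fold}, and $|\log(\chi_kt)-y_k|\le\eta_k$. Its distance from $\sqrt\theta\,e^{y_k}$ is at most $\sqrt2\,e\,\eta_k\le\epsilon/2$. This proves (i).\qed

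\subsection{Proof of Theorem~\ref{th:low}}
Let $\gamma_k=2^{-k-2}$ and $\gamma=\gamma_n$, and consider the program
\begin{equation}\label{eq:tent}
y_k=|y_{k-1}|-\gamma_k,\qquad k=1,\dots,n .
\end{equation}
It satisfies $|y_k|\le\frac12\log2+\frac14<\frac34$ on $I$.

At $\theta_i$ we have $y_0=\gamma_0-2i\gamma$. By induction, $y_k=\gamma_k-2i_k\gamma$ for an integer $i_k$ between $0$ and $2^{n-k}$. Indeed, $i_k=i_{k-1}$ if $y_{k-1}\ge0$, and $i_k=2^{n-k+1}-i_{k-1}$ otherwise. Each step preserves parity, so
\begin{equation}\label{eq:alt}
y_n=(-1)^i\gamma\qquad\text{at }\theta_i .
\end{equation}

Apply Proposition~\ref{pr:prog} with $\epsilon=\gamma/20$. This gives a plan with $2n+4$ cuts. Append two more, with directions $A^\top(1,-1)^\top$ and $A^\top(1,1)^\top$, each of which keeps half of the remaining area. Then apply Proposition~\ref{pr:real} with $\kappa=\gamma/40$. The numbers in the plan have $O(n^2)$ digits, so $\log(1/h)=O(n^2)$ in \eqref{eq:h}. This gives the stated sizes of the shares and characteristics.

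\emph{Part (i).} Work in the coordinates of $B=\theta^{-1/2}AK_{2n+4}$, which has shape $y_n$ with error less than $\gamma/2$. By symmetry, the first appended cut keeps $B\cap\{v_1\le v_2\}$, of area $2$. The last cut keeps the part of area $1$ on which $v_1+v_2\le c$, where $c=c_J/\sqrt\theta$.

The line $v_1+v_2=0$ divides $B\cap\{v_1\le v_2\}$ into the left sector $B\cap\{v_1\le-|v_2|\}$ and the upper sector $B\cap\{v_2\ge|v_1|\}$. If $y_n=-\gamma$, then $|v_1|\le e^{-\gamma/2}$ on $B$. The left sector then has area at most $e^{-\gamma}$, so $c>0$. If $y_n=\gamma$, the same bound holds for the upper sector, so $c<0$.

In both cases, the part of $B$ between the lines $v_1+v_2=0$ and $v_1+v_2=c$ has area at least $1-e^{-\gamma}\ge\gamma/2$. Since $B\subset[-3,3]^2$, this area is at most $6|c|$. Thus $|c_J|\ge\gamma/(12\sqrt2)>\kappa$. By Proposition~\ref{pr:real}, $\delta_J$ has the sign of $-c_J$, which is the sign of $y_n$. Part (i) follows from \eqref{eq:alt}.

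\emph{Part (ii).} Take $g=W_{n-1}-W_n$, which involves brand $0$ and four other brands. Applying \eqref{eq:alt} with $n-1$ in place of $n$ shows that $y_{n-1}=(-1)^i2\gamma$ at $\theta_{2i}$, and hence $y_n=\gamma$ there. Now $e^{2\gamma}-e^{\gamma}\ge\gamma$ and $e^{-2\gamma}-e^\gamma\le-\gamma$. By \eqref{eq:W}, $(-1)^ig(\theta_{2i})\ge\gamma/\sqrt2-2\epsilon>0$.\qed

\subsection{Proof of Theorem~\ref{th:up}}
We use two published bounds, in which $C_1$ and $C_2$ are absolute constants.
\begin{itemize}
\item A set of $N$ points in the plane supports at most $C_1^N$ crossing-free straight-line graphs \citep{ACNS}. Here the relative interior of an edge may meet no vertex and no other edge. General position is not needed, since a small perturbation of the points keeps all these graphs crossing-free.
\item A subset of $\R^k$ defined by prescribing the signs of $N\ge k\ge2$ polynomials of degree at most two has at most $(C_2N/k)^k$ connected components \citep{PR}.
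\end{itemize}

The vector $v=(\nu_1,\theta\nu_2)$ is uniform on $Q_\theta=[-1,1]\times[-\theta,\theta]$. Let $U_j(v)=\delta_j+x_j\cdot v$ and $u=\max_jU_j$, and let $V_j$ be the part of $Q_\theta$ on which $U_j=u$. At $\delta=\delta(\theta)$, each $V_j$ is a convex polygon of area $4\theta s_j>0$.

\emph{Types.} Consider an edge of $V_j$ that is not contained in a side of $Q_\theta$. At all but finitely many of its points, the maximizing brands are those whose utility equals $U_j$ along the whole edge. There are at least two such brands, and their characteristics are collinear. There cannot be three: the utility of the middle one would be a strict convex combination of the other two, and its share would be zero. So the edge determines a unique second brand $k$, and $V_k$ has an edge that determines $j$.

Let $\Gamma$ be the graph formed by these pairs. The \emph{type} of the solution consists of $\Gamma$ together with, for each $j$, the set of sides of $Q_\theta$ that contain an edge of $V_j$.

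Draw each pair $\{j,k\}$ of $\Gamma$ as the segment $[x_j,x_k]$. This segment is the subdifferential $\partial u(v)$ at a point $v$ where only $j$ and $k$ are maximal. Similarly, $\{x_l\}$ is the subdifferential at an interior point of $V_l$. Suppose that $x=tx_j+(1-t)x_k$, with $0<t<1$, belongs to $\partial u(v')$. Then
\[
u(v')\le u(v)+x\cdot(v'-v)=tU_j(v')+(1-t)U_k(v'),
\]
so both $j$ and $k$ are maximal at $v'$. Hence the relative interior of $[x_j,x_k]$ meets no other segment of the drawing and no point $x_l$. The drawing is thus crossing-free. It follows that $\Gamma$ has at most $3(J+1)$ edges, and that at most $(16C_1)^{J+1}$ types occur as $\theta$ varies.

\emph{Zeros of a given type.} Fix a type that occurs, and treat $(\delta_1,\dots,\delta_J,\theta)$ as free variables. For each $j$ the type lists one half-plane for each edge of $V_j$. It is either of the form $U_j\ge U_k$ or one of the half-planes defining $Q_\theta$. The outer normals are fixed, and in cyclic order the angles between consecutive normals lie in $(0,\pi)$. The right-hand sides are affine in $(\delta,\theta)$.

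The intersection points of consecutive boundary lines are therefore affine in $(\delta,\theta)$. So are the signed lengths of the edges joining them, and the signed area they enclose is a polynomial $\Pi_j(\delta,\theta)$ of degree at most two. When all the signed lengths are positive, the listed half-planes intersect in a convex polygon of area $\Pi_j$.

Let $Z\subset\R^{J+1}$ be the set on which $1/2<\theta<2$, all signed lengths are positive, $\Pi_j=4\theta s_j$ for all $j$, and $\sum_jz_j\delta_j=0$. It is defined by the signs of $O(J)$ polynomials of degree at most two, so it has $2^{O(J)}$ components. Every zero in the interior of $I$ whose solution has this type gives a point of $Z$.

Conversely, at a point of $Z$ the $j$-th listed polygon contains $V_j$, so $|V_j|\le4\theta s_j$. Both sides sum to $4\theta$ over $j$. Hence equality holds for all $j$, and $\delta=\delta(\theta)$ by Lemma~\ref{le:inv}. Apart from the endpoints of $I$, the zero set is therefore the union over types of the projections of the sets $Z$ onto the $\theta$-axis. It has $2^{O(J)}$ components.\qed

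\subsection{Proof of Theorem~\ref{th:np}}
We reduce from satisfiability. Take a formula in conjunctive normal form with variables $X_1,\dots,X_n$ and clauses $1,\dots,m$, where no clause mentions a variable twice. As before, $\gamma_k=2^{-k-2}$ and $\gamma=\gamma_n\le1/8$.

\emph{The programs.} Program $0$ is \eqref{eq:tent}, with orbit $y_k^0$. Each $\theta\in I$ encodes the assignment in which $X_k$ is true if and only if $y^0_{k-1}\ge0$. For $i=1,\dots,m$, program $i$ has orbit $y_k^i=\phi_k^i(y_{k-1}^i)-\gamma_k$, where
\[
\phi_k^i(y)=\begin{cases}-y&\text{if clause $i$ contains }X_k,\\ y&\text{if clause $i$ contains }\neg X_k,\\ |y|&\text{otherwise.}\end{cases}
\]
To each of the $m+1$ programs, append the two folds $y_{n+1}=|y_n|-\gamma$ and $y_{n+2}=|y_{n+1}|$. All orbits stay in $[-3/4,3/4]$. Define $H$ by
\[
H(y_n)=e^{y_{n+2}}-e^{y_{n+1}} .
\]
Then $H\ge0$, $H(y)=0$ for $|y|\ge\gamma$, and $H(0)=e^\gamma-e^{-\gamma}\ge2\gamma$.

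\emph{Each program checks its clause.} In every program, $|y_{k-1}|\ge\gamma_{k-1}$ implies $|y_k|\ge\gamma_{k-1}-\gamma_k=\gamma_k$ for $k\le n$. Consequently,
\begin{equation}\label{eq:trap}
\text{if }|y_k|\ge\gamma_k\text{ for some }0\le k\le n,\text{ then }H(y_n)=0 .
\end{equation}
If clause $i$ is false under the encoded assignment, then $\phi_k^i(y_{k-1}^0)=|y_{k-1}^0|$ for every $k\le n$. So $y_n^i=y_n^0$. If the clause is true, let $k$ be the first index at which it has a true literal. The two orbits agree up to step $k-1$, and $y_k^i=-|y_{k-1}^0|-\gamma_k$. Then $H(y_n^i)=0$ by \eqref{eq:trap}. Writing $N(\theta)$ for the number of false clauses, we have shown that
\[
\sum_{i=1}^mH(y_n^i)=N(\theta)\,H(y_n^0)\qquad\text{for all }\theta\in I .
\]

\emph{The moment condition.} Turn each program into a market by Propositions~\ref{pr:prog} and~\ref{pr:real}, with $\epsilon=\gamma/(10(2m+3))$ and $\kappa=\epsilon/2$. This takes polynomial time. Let $W_k^i$ be the quantity \eqref{eq:W} in market $i$, and put
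\[
\tilde g=\bigl(W_{n+2}^0-W_{n+1}^0\bigr)-\sum_{i=1}^m\bigl(W_{n+2}^i-W_{n+1}^i\bigr)-\gamma W_{n+1}^0,\qquad g=\frac{2\tilde g}{\gamma}.
\]
The function $g$ has the form \eqref{eq:g} for a balanced rational instrument. By \eqref{eq:W}, $\tilde g(\theta)$ is within $(2m+3)\epsilon=\gamma/10$ of
\[
g^*(\theta)=\sqrt\theta\,\Bigl[\bigl(1-N(\theta)\bigr)H(y_n^0)-\gamma\,e^{|y_n^0|-\gamma}\Bigr].
\]
If $N(\theta)\ge1$ or $H(y_n^0)=0$, then $g^*(\theta)\le-\gamma e^{-1/8}/\sqrt2<-0.6\gamma$, and so $g(\theta)\le-1$. An unsatisfiable formula therefore gives case (ii).

Now suppose that the formula has a satisfying assignment. Set $y_n^0=0$ and work backward, with $y_{k-1}^0=y_k^0+\gamma_k$ if $X_k$ is true and $y_{k-1}^0=-(y_k^0+\gamma_k)$ otherwise. By induction, $0<y_k^0+\gamma_k<\gamma_{k-1}$. So this is the orbit of some $\theta\in I$, and that $\theta$ encodes the satisfying assignment. There $g^*(\theta)\ge\gamma/\sqrt2$, so $g(\theta)>0$.

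At $\theta=2$ we have $|y_0^0|=\frac12\log2>\gamma_0$, so \eqref{eq:trap} gives $H(y_n^0)=0$ and $g(2)\le-1$. Since $g$ is continuous by Lemma~\ref{le:inv}, it has a zero in $I$. This is case (i).\qed

\end{document}
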